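\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}{Definition}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\Q{\mathbb Q}
\def\PP{\mathbb P}
\def\x{\mathbf x}
\def\y{\mathbf y}
\def\z{\mathbf z}
\def\h{\mathbf h}
\def\g{\mathbf g}
\def\e{\mathbf e}
\def\rr{\mathbf r}
\def\vv{\mathbf v}
\def\cc{\mathbf c}
\def\uu{\mathbf u}
\def\xh{\widehat{\x}}
\def\et{\widetilde{\e}}
\def\cR{\mathcal R}
\def\cE{\mathcal E}
\def\cV{\mathcal V}
\def\cG{\mathcal G}
\def\cF{\mathcal F}
\def\N{\mathcal N}
\def\mmse{\mathrm{mmse}}

\title{The Optimal Convergence Rate of Compressive Sensing\\ without Storing the Measurement Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the smallest error that any algorithm can reach in $p$ passes over $m$ Gaussian measurements of a $d$-dimensional signal, if it has $o(d^2)$ bits of memory. The signal has i.i.d.\ entries, $m$ is proportional to $d$, and the measurements may be noisy or exact. For every fixed $p$ the answer is given by a scalar delay equation, and a stochastic proximal gradient method with $O(d\log d)$ bits attains it. There are two main consequences. First, no such algorithm improves on the fixed point of approximate message passing, whatever its running time. Second, for exact measurements of a Bernoulli--Gaussian signal with about $s$ non-zero entries, and above the recovery threshold, the optimal geometric rate of the squared error per pass is the root $\kappa\in(0,1)$ of $\kappa=e^{-(m/s)(1-\kappa)}$.
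\end{abstract}

\section{Introduction and Related Work}

In compressive sensing, an $s$-sparse signal $\x_*\in\R^d$ is recovered from $m$ random measurements $U\x_*$. The usual solvers sweep over the rows of $U$ several times and keep only a few vectors in working memory. \citet{jin} viewed such a solver as a stochastic proximal gradient method. They showed that each sweep shrinks the squared error by a factor proportional to a restricted isometry constant. They also made two observations: the rate ought to improve as $m$ grows, and gradients computed from one set of measurements are dependent, unlike those of classical stochastic optimization. This leaves two questions. What is the best possible rate as a function of $m$? How much is a measurement worth when it is read again?

We answer both questions exactly, for signals with i.i.d.\ entries and $m/d\to\delta$. Let $\sigma^2$ be the noise variance, and let $\mmse(\lambda)$ be the error of estimating one entry in Gaussian noise at signal-to-noise ratio $\lambda$. We prove that the optimal error per entry after $p$ passes, among all algorithms with $o(d^2)$ bits of memory, is $\mmse(\Lambda(p))$, where
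\begin{equation}\label{eqn:delay}
\Lambda(p)=\delta\int_{\max(p-1,0)}^{p}\frac{du}{\sigma^2+\mmse(\Lambda(u))}.
\end{equation}
Thus each measurement counts once, with a weight set by the error at the time it was last read. The lower bound restricts neither the form of the updates nor the computation between two rows.

Geometric rates for sparse recovery were proved for full gradient methods by \citet{agarwal}, \citet{xiao} and \citet{jin}, and for independent stochastic gradients by \citet{juditsky}. In our regime the benchmark is Bayesian approximate message passing (AMP) \citep{donoho,bayati,krzakala}. With exact measurements, its squared error eventually shrinks by $s/m$ per pass. The optimal factor $\kappa$ is always smaller, and lies between $e^{-m/s}$ and $e^{1-m/s}$. AMP also fails in a range of $\delta$ where recovery is information-theoretically possible, and this range is conjectured to be hard. \citet{celentano} and \citet{montanari} proved that AMP is optimal among first order methods with Lipschitz updates and a fixed number of products with $U$ and $U^\top$. We show that its fixed point is a barrier for every algorithm with subquadratic memory and a fixed number of passes.

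Memory and communication bounds for noisy sparse regression are due to \citet{steinhardt} and \citet{braverman}. Multi-pass bounds for other planted problems appear in \citet{dudeja} and \citet{garg}. For a dense signal, one pass and subquadratic memory, \citet{sharan} showed that $\Omega(d\log\log(1/\epsilon))$ nearly exact measurements are needed for a small error $\epsilon$. \citet{openaia,openaib} improved this to $\Omega(d\log(1/\epsilon))$ exact measurements. These are bounds on orders of magnitude. They do not locate a phase transition or determine an error curve.

Our algorithm belongs to the AMP family. For $p\le1$, equation (\ref{eqn:delay}) is the curve that \citet{rossi} derived by a mean field approximation for their online algorithm; see also the mini-batch AMP of \citet{manoel}. Rossi et al.\ suggested that the gap to offline recovery might be fundamental, and our lower bound confirms this. Sequential message passing schedules were studied by \citet{cakmak}. We analyze the algorithm by Gaussian conditioning \citep{bolthausen,bayati} and orthogonalization \citep{montanari}. In the lower bound, the idea of offsetting the number of memory states by a high moment comes from \citet{raz}. It was applied to projected densities by \citet{sharan}, and posterior replicas are used by \citet{openaib}. The new step is to compare an arbitrary algorithm with ours on the same data, and to show that its memory tells us almost nothing about $\x_*$ beyond our residuals and gradients.

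\section{Algorithm}

Let the entries of $\x_*\in\R^d$ be drawn independently from a known distribution $\mu$. The main example is the Bernoulli--Gaussian law $\mu=(1-\rho)\delta_0+\rho\,\N(0,1)$, for which $\x_*$ has $s\approx\rho d$ non-zero entries. The measurements are
\[
\y=U\x_*+\sigma\xi ,
\]
where $U\in\R^{m\times d}$ has independent $\N(0,1/d)$ entries, $\xi\sim\N(0,I_m)$, and $\x_*,U,\xi$ are independent. We fix $\mu$ and $\sigma\ge0$, and let $d\to\infty$ with $m/d\to\delta\in(0,\infty)$. The rows of $U$ are denoted by $\uu_1,\ldots,\uu_m$.

\begin{definition}[$p$-pass decoder with $b$ bits]
Let $p>0$ be real. The decoder has a state in $\{0,1\}^b$ and reads $\lfloor pm\rfloor$ pairs $(\uu_i,y_i)$ in cyclic order. At each step, the new state is an arbitrary measurable function of the step number, the old state, the current pair and an independent random seed. The output $\xh$ is a function of the final state and the seed.
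\end{definition}

For $\lambda\ge0$ and $h\in\R$, let $\mu_{\lambda,h}(dx)\propto e^{hx-\lambda x^2/2}\mu(dx)$, and let $\eta_\lambda(h)$ be its mean. This is the posterior of $X\sim\mu$ given $\lambda X+\sqrt\lambda\,g=h$, where $g\sim\N(0,1)$. Define
\[
\mmse(\lambda)=\E\big(X-\eta_\lambda(\lambda X+\sqrt\lambda\,g)\big)^2,\qquad \psi(\lambda)=\sigma^2+\mmse(\lambda).
\]

\begin{definition}[admissible model]
The pair $(\mu,\sigma)$ is admissible if (a) $\mu$ is not a point mass, and all $\mu_{\lambda,h}$ are well defined with variance at most a constant $K$, and (b) either $\sigma>0$ or $\mu$ has a non-zero absolutely continuous part.
\end{definition}

Condition (a) holds for non-degenerate laws of bounded support and for the Bernoulli--Gaussian law. Some condition like (b) is necessary: if $\mu$ has finite support, one exact measurement determines $\x_*$.

To motivate the algorithm, split the rows into $B$ consecutive batches of size $k=m/B$, and put $\gamma=\delta/B$.\footnote{We assume that $B$ divides $m$. Otherwise the batch sizes differ by one, which affects only the notation.} Iteration $t$ uses the batch $(U_t,\y_t)$, with the index taken modulo $B$. Let $\rr_t=\y_t-U_t\x_t$ be the residual at the current solution $\x_t$. If the batch is fresh and the entries of $\rr_t$ have variance $\tau_t$, then
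\[
\gamma\x_t+U_t^\top\rr_t\approx\gamma\x_*+\sqrt{\gamma\tau_t}\,\g,\qquad \g\sim\N(0,I_d).
\]
So a stochastic gradient is a Gaussian observation of $\x_*$ with signal-to-noise ratio $\gamma/\tau_t$. If the batch has been used before, only the part of $\rr_t$ orthogonal to its earlier residuals is new. We will see that this part raises the contribution of the batch from $\gamma/\tau_{t-B}$ to $\gamma/\tau_t$. We therefore set $\lambda_0=0$ and
\begin{equation}\label{eqn:param}
\tau_t=\psi(\lambda_{t-1}),\qquad \beta_t^2=\gamma\Big(\frac1{\tau_t}-\frac1{\tau_{t-B}}\Big),\qquad\lambda_t=\lambda_{t-1}+\beta_t^2 .
\end{equation}
Here and below, terms divided by $\tau_j$ with $j\le0$ are omitted. The method is given in Algorithm~\ref{alg:1}.

\begin{algorithm}[t]
\caption{Stochastic Proximal Gradient with Orthogonalized Residuals}\label{alg:1}
\begin{algorithmic}[1]
\STATE {\bf Input:} batches $(U_t,\y_t)$, number of iterations $T$, and the parameters in (\ref{eqn:param})
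\STATE {\bf Initialize} $\h_0=0$ and $\x_1=\eta_0(\h_0)$
\FOR{$t=1,\ldots,T$}
\STATE Compute $\rr_t=\y_t-U_t\x_t$ and its component $\vv_t$ orthogonal to $\rr_{t-B},\rr_{t-2B},\ldots$
\STATE Compute $\displaystyle \h_t=\h_{t-1}+\frac{U_t^\top\vv_t}{\tau_t}+\gamma\Big(\frac{\x_t}{\tau_t}-\frac{\x_{t-B}}{\tau_{t-B}}\Big)$
\STATE Update $\x_{t+1}=\eta_{\lambda_t}(\h_t)$, entry by entry
\ENDFOR
\STATE {\bf Output} $\x_{T+1}$
\end{algorithmic}
\end{algorithm}

\paragraph{Remark:} Step 6 is the proximal mapping of a separable, possibly non-convex, penalty at the point $\h_t/\lambda_t$ \citep{gribonval}. An iteration reads its batch only once. Indeed, $U_t^\top\rr_t$ is accumulated row by row, and $U_t^\top\vv_t$ follows by subtracting multiples of the stored vectors $U_t^\top\vv_{t-B},U_t^\top\vv_{t-2B},\ldots$. For fixed $B$ and $T$, a pass costs $O(md)$ operations, as one full gradient does, and $O(d)$ numbers are stored.

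\medskip
We can now state the main result.

\begin{thm}\label{thm:main}
Let $(\mu,\sigma)$ be admissible, let $\Lambda$ be the solution of (\ref{eqn:delay}), and fix $p,\epsilon>0$.
\begin{enumerate}
\item[(i)] For every large enough $B$, Algorithm~\ref{alg:1} with $T=\lfloor pB\rfloor$ can be run as a $p$-pass decoder with $O(d\log d)$ bits, and with probability tending to one
\[
\|\x_{T+1}-\x_*\|_2^2/d\le\mmse(\Lambda(p))+\epsilon .
\]
\item[(ii)] There is $c=c(\mu,\sigma,\delta,p,\epsilon)>0$ such that every $p$-pass decoder with at most $cd^2$ bits satisfies
\[
\|\xh-\x_*\|_2^2/d\ge\mmse(\Lambda(p))-\epsilon
\]
with probability tending to one, uniformly over the decoders.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:main}
Let $\mathrm{err}(p)=\mmse(\Lambda(p))$ be the optimal error.
\begin{enumerate}
\item[(i)] (One pass.) $\Lambda(1)$ is the solution of $\int_0^{\Lambda(1)}\psi(\lambda)\,d\lambda=\delta$.
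\item[(ii)] (Many passes.) As $p\to\infty$, $\Lambda(p)$ increases to the smallest solution of $\lambda\psi(\lambda)=\delta$, which is the fixed point of AMP. If there is no solution, $\Lambda(p)\to\infty$.
\item[(iii)] (Threshold and rate.) Let $\sigma=0$ and let $\mu$ be Bernoulli--Gaussian with $0<\rho<1$. Then $\delta_{\rm AMP}:=\sup_\lambda\lambda\,\mmse(\lambda)$ exceeds $\rho$. If $\delta\le\delta_{\rm AMP}$, then $\inf_p\mathrm{err}(p)>0$. If $\delta>\delta_{\rm AMP}$, then
\[
\lim_{p\to\infty}\mathrm{err}(p)^{1/p}=\kappa,\quad\text{where $\kappa\in(0,1)$ solves }\ \kappa=e^{-(\delta/\rho)(1-\kappa)} .
\]
\end{enumerate}
\end{cor}

For example, $m=5s$ gives $\kappa\approx0.007$, against $0.2$ for AMP. Without a memory bound, $s+1$ exact measurements determine $\x_*$ almost surely, so $\delta>\rho$ suffices. The memory bound in Theorem~\ref{thm:main} is within a logarithmic factor of the space needed to store all the data to polynomial precision. Unlike the guarantee of \citet{jin}, part (i) is asymptotic and uses the prior. In part (ii) the rows are read in cyclic order and $p$ is fixed as $d$ grows. We make no claim about other orders or about polynomially many passes.

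\section{Analysis}

We write $\|\cdot\|$ for the Euclidean norm, and $\Pi_L$ and $\Pi_L^\perp$ for the projections onto a subspace $L$ and its complement. For random vectors, $\mathbf a\approx\mathbf b$ means $\|\mathbf a-\mathbf b\|=o_P(\sqrt d)$. Limits in $d$ are taken with $B$ and $T$ fixed. The letter $C$ denotes constants that depend on $\mu,\sigma,\delta,p$, but not on $B$ or $d$.

We need a few facts about the scalar problem. The map $\eta_\lambda$ is $K$-Lipschitz, since its derivative is the variance of $\mu_{\lambda,h}$. The derivative of $\mmse$ is minus the mean of the squared posterior variance \citep{guo}, so it lies in $[-K^2,0)$. When $\sigma=0$, we fix a bounded Borel set $J$ with $\mu(J)>0$ on which $\mu$ has a bounded density. Given $X\in J$, the variable $X$ has finite differential entropy, and the observation carries at most $\frac12\log(1+C\lambda)$ nats. The Gaussian maximum entropy bound then gives $\mmse(\lambda)\ge1/(C(1+\lambda))$.

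In all cases, therefore, $1/\psi$ is strictly increasing, locally Lipschitz and of at most linear growth. Hence (\ref{eqn:delay}) has a unique solution on $[0,\infty)$. By induction, $\beta_t^2>0$ and $\tau_t$ is strictly decreasing. Moreover
\begin{equation}\label{eqn:euler}
\lambda_t=\gamma\sum_{j\in I_t}\frac1{\psi(\lambda_{j-1})},\qquad I_t=\{\max(1,t-B+1),\ldots,t\},
\end{equation}
is the Euler scheme for (\ref{eqn:delay}). Gronwall's inequality gives
\begin{equation}\label{eqn:conv}
|\lambda_t-\Lambda(t/B)|\le C/B\qquad\text{for } t\le(p+2)B .
\end{equation}

\subsection{The iterates}

For later use we allow a noise level $\sigma_d\to\sigma$. Let $\xi_t$ be the noise vector of batch $t$, and put
\[
G_t=[\sqrt d\,U_t,\ \xi_t],\qquad \e_t=\big((\x_*-\x_t)/\sqrt d,\ \sigma_d\big)\in\R^{d+1}.
\]
Then $G_t$ is a standard Gaussian matrix and $\rr_t=G_t\e_t$. Let $\cR_t$ and $\cE_t$ be the spans of $\rr_t,\rr_{t-B},\ldots$ and of $\e_t,\e_{t-B},\ldots$, respectively. Both are $\{0\}$ for $t\le0$. Put $\et_t=\Pi^\perp_{\cE_{t-B}}\e_t$ and $\cc_t=\sqrt d\,U_t^\top\vv_t/\|\vv_t\|$, with $\cc_t=0$ if $\vv_t=0$. Let $\cF_t$ be generated by $\x_*$ and by $\rr_j$ and $G_j^\top\vv_j$ for $j\le t$.

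\begin{thm}\label{thm:se}
(a) Given $\cF_t$, the $B$ batches are independent. For $j\in I_t$, the matrix $\Pi^\perp_{\cR_j}G_j$ is distributed as $\Pi^\perp_{\cR_j}\widetilde G\,\Pi^\perp_{\cE_j}$, with $\widetilde G$ standard Gaussian. Given $\cF_{t-1}$, if $\et_t\ne0$, then
\begin{equation}\label{eqn:step}
\vv_t\sim\N\big(0,\|\et_t\|^2\,\Pi^\perp_{\cR_{t-B}}\big),\qquad
\frac{G_t^\top\vv_t}{\|\vv_t\|}=\frac{\|\vv_t\|}{\|\et_t\|^2}\,\et_t+\Pi^\perp_{\cE_t}\bar\g_t ,
\end{equation}
where $\bar\g_t\sim\N(0,I_{d+1})$ is independent of $\cF_{t-1}$, $\vv_t$ and $\bar\g_1,\ldots,\bar\g_{t-1}$.

(b) Let $\g_t$ consist of the first $d$ entries of $\bar\g_t$. Then $\langle\e_i,\e_j\rangle\to\tau_j$ for $i\le j$, and $\|\et_t\|^2\to\tau_t^2\beta_t^2/\gamma$, in probability. Moreover
\begin{equation}\label{eqn:se}
\cc_t\approx\frac{\gamma}{\beta_t}\Big(\frac{\x_*-\x_t}{\tau_t}-\frac{\x_*-\x_{t-B}}{\tau_{t-B}}\Big)+\g_t,\qquad
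\h_t\approx\sum_{j\le t}\beta_j(\beta_j\x_*+\g_j).
\end{equation}
\end{thm}

\begin{proof}
(a) We use induction on $t$. Both $\e_t$ and $\Pi_{\cR_{t-B}}G_t$ are $\cF_{t-1}$-measurable. By the induction hypothesis, or because the batch is unread, $\Pi^\perp_{\cR_{t-B}}G_t$ is a standard Gaussian map from $\cE_{t-B}^\perp$ to $\cR_{t-B}^\perp$. The vector $\vv_t$ is the image of $\et_t$ under this map. The restriction of the map to $\cE_t^\perp$ is independent of $\vv_t$. The vector $G_t^\top\vv_t$ reveals the row of this restriction in the direction $\vv_t$, and the remaining rows are independent of that row. No other batch is involved. We complete the revealed row to $\bar\g_t$ by adding an auxiliary standard Gaussian vector in $\cE_t$. If $\et_t=0$, nothing is revealed and the subspaces do not change.

(b) Suppose that the claim on $\h_j$ holds for $j<t$. Since $\eta_\lambda$ is Lipschitz, for $j\le t$ we have
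\[
\x_j\approx\E[\x_*\mid\beta_i\x_*+\g_i,\ i<j].
\]
The right side is computed entry by entry. The law of large numbers and the orthogonality of conditional expectations give $\langle\e_i,\e_j\rangle\to\tau_j$ for $i\le j\le t$. The limiting Gram matrix is non-singular, because $\tau_1>\cdots>\tau_t>0$.

The vector $\mathbf f_t=\e_t/\tau_t-\e_{t-B}/\tau_{t-B}$ satisfies $\langle\mathbf f_t,\e_i\rangle\to0$ for $i\le t-B$, and $\|\mathbf f_t\|^2\to\beta_t^2/\gamma$. Hence
\begin{equation}\label{eqn:et}
\|\et_t-\tau_t\mathbf f_t\|\to0,\qquad\|\vv_t\|/\sqrt d\to\tau_t\beta_t .
\end{equation}
Substituting into (\ref{eqn:step}) gives the formula for $\cc_t$. Finally $U_t^\top\vv_t/\tau_t\approx\beta_t\cc_t$, so Step 5 gives $\h_t-\h_{t-1}\approx\beta_t^2\x_*+\beta_t\g_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By Theorem~\ref{thm:se}, $\|\x_{T+1}-\x_*\|^2/d\to\mmse(\lambda_T)$, and (\ref{eqn:conv}) gives the error bound. With probability tending to one, $\|U\|=O(1)$, all stored vectors have norm $O(\sqrt d)$, and $\|\vv_t\|=\Omega(\sqrt d)$. Each of the $T$ iterations is then locally Lipschitz, with a constant independent of $d$. So rounding all stored numbers to multiples of $d^{-3}$ changes the output by $o(\sqrt d)$.
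\end{proof}

\subsection{What the iterates leave unknown}

We turn to the lower bound. By fixing the seed, we may assume that the decoder is deterministic. If $\sigma>0$ we take $\sigma_d=\sigma$.

If $\sigma=0$ we add a very small noise, as follows. On the event that some entry of $\x_*$ lies in $J$, each $y_i$ has a density given $\uu_i$. The decoder consists of finitely many finite-valued functions of a pair $(\uu_i,y_i)$, one for each step and state. Translation is continuous in $L^1$ on bounded intervals. Hence there is $\sigma_d\in(0,1/d)$ such that noise of level $\sigma_d$ changes none of these values, except with probability $1/d+(1-\mu(J))^d$. It therefore suffices to treat an arbitrary positive sequence $\sigma_d\to0$.

Let $T=\lceil pB\rceil$ and $\tau_*=\psi(\Lambda(p)+1)$. For large $B$ and $t\le T$ we have $\lambda_t\le C$ and $\tau_*\le\tau_t\le\tau_1$. For the analysis only, we run Algorithm~\ref{alg:1} in exact arithmetic on the decoder's data. Let $\cV_t$ be the span of $\x_{t-B}-\x_t,\ \x_{t-2B}-\x_t,\ldots$, and define
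\[
\Delta_t(\x)=\Pi^\perp_{\cV_t}(\x-\x_t)/\sqrt d,\qquad S_t(\x)=\sigma_d^2+\|\Delta_t(\x)\|^2 .
\]
Then $\cE_t$ is the orthogonal sum of $\cV_t\times\{0\}$ and the line through $(\Delta_t(\x_*),\sigma_d)$. So the upper left $d\times d$ block of $\Pi^\perp_{\cE_t}$ is
\begin{equation}\label{eqn:cov}
\Pi^\perp_{\cV_t}-\Delta_t(\x_*)\Delta_t(\x_*)^\top/S_t(\x_*).
\end{equation}
We record the run as $Y_t=(\vv_j,\z_j)_{j\le t}$, where
\[
\z_t=\Pi^\perp_{\cV_t}(\cc_t+\beta_t\x_t)+\Pi_{\cV_t}(\beta_t\x_*+\g_t).
\]
Note that $\Pi_{\cV_t}\g_t$ is auxiliary noise. The record $Y_t$ determines $\rr_j$, $U_j^\top\vv_j$ and $\x_{j+1}$ for $j\le t$. This follows by induction: for an earlier visit $j$ to the batch of iteration $t$, the missing components are given by
\[
\langle\vv_j,\rr_t\rangle=\|\vv_j\|^2+\langle U_j^\top\vv_j,\x_j-\x_t\rangle,\qquad
\langle U_t^\top\vv_t,\x_j-\x_t\rangle=\|\vv_t\|^2 .
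\]
We also have
\begin{equation}\label{eqn:constraint}
\sigma_d\langle\vv_j,\xi_j\rangle/\|\vv_j\|=\|\vv_j\|-\langle\cc_j,\x_*-\x_j\rangle/\sqrt d .
\end{equation}
Thus conditioning on $(\x_*,Y_t)$ amounts to conditioning on $\cF_t$ and on auxiliary noise.

Let $A_t$ be the matrix $\sqrt d\,\Pi^\perp_{\cR_t}U_t$, written in an orthonormal basis of $\cR_t^\perp$. It has $n\le k$ rows, and the batch $(U_t,\y_t)$ is a function of $(Y_t,A_t)$. Given $(\x_*,Y_t)$, the rows of $A_t$ are independent centered Gaussians with covariance (\ref{eqn:cov}). Let $\Q_t$ be the law under which they have covariance $\Pi^\perp_{\cV_t}$ instead. This law depends on $Y_t$ only. When $\x_*=\x$, the true law has density
\[
\ell_{t,\x}(A)=(2\pi S_t(\x))^{n/2}\,\varphi(A\Delta_t(\x))
\]
with respect to $\Q_t$. Here $\varphi$ denotes the density of $\N(0,\sigma_d^2I)$ in the appropriate dimension.

Let $\PP$ be the law of $(\x_*,Y_t)$. We compare it with an ideal law $\PP^\circ$. Under $\PP^\circ$, the signal has the same prior and $\z_j=\beta_j\x_*+\g_j$ exactly. Independently of these, the $\vv_j$ are drawn successively from $\N(0,(\tau_j^2\beta_j^2/\gamma)\Pi^\perp_{\cR_{j-B}})$, where $\cR_j$ is the span of $\vv_j,\vv_{j-B},\ldots$. The ideal posterior of $\x_*$ is the product measure
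\[
\pi_t=\bigotimes_{i\le d}\mu_{\lambda_t,[\mathbf H_t]_i},\qquad\mathbf H_t=\sum_{j\le t}\beta_j\z_j ,
\]
with mean $\bar\x_t=\eta_{\lambda_t}(\mathbf H_t)$. Finally, put $\Phi_t=1$ if $\sigma>0$. If $\sigma=0$, put
\[
\Phi_t(\x)=\prod_{j\le t}\varphi\big(\|\vv_j\|-\langle\cc_j,\x-\x_j\rangle/\sqrt d\big).
\]

\begin{cor}\label{cor:good}
Let $B$ be large and $t\le T$. There is an event $\cG_t$, determined by $(\x_*,Y_t)$ and of probability tending to one, on which the following hold.
\begin{enumerate}
\item[(a)] $d\PP\le e^{\gamma d}\,\Phi_t(\x_*)\,d\PP^\circ$.
\item[(b)] $\tau_*/2\le S_t(\x_*)\le2\tau_1$, $\ \|\mathbf H_t\|\le C\sqrt d$, and $\|\x_t-\bar\x_t\|\le C\sqrt{\gamma d}$.
\item[(c)] If $\sigma=0$, at least $4k$ entries of $\x_*$ lie in $J$. Also, the restrictions of $\cc_1,\ldots,\cc_t$ to any set of $4k$ coordinates have Gram determinant at least $1$.
\end{enumerate}
\end{cor}

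\begin{proof}
(b) The number $S_t(\x_*)$ is the squared distance from the origin to the affine hull of $\e_t,\e_{t-B},\ldots$. Since $\langle\e_t,\e_j-\e_t\rangle\to0$ for $j\le t$ and the limiting Gram matrix is non-singular, $S_t(\x_*)\to\tau_t$. Next, $\x_{t-B}-\x_t\in\cV_t$, so (\ref{eqn:se}) gives $\z_t\approx\beta_t\x_*+\g_t$. Hence $\mathbf H_t\approx\h_t$, which bounds $\|\mathbf H_t\|$. It also gives
\[
\|\x_t-\bar\x_t\|^2/d\to\mmse(\lambda_{t-1})-\mmse(\lambda_t)\le K^2\gamma/\tau_* .
\]

(a) We compare conditional densities one step at a time, on the event that all $\et_j\ne0$. The two laws of $\vv_j$ are isotropic Gaussians on the same subspace, and the ratio of their variances tends to one. Their log density ratio at $\vv_j$ is thus $o_P(d)$.

Given $(\x_*,Y_{j-1},\vv_j)$, the true law of $\z_j$ is Gaussian by (\ref{eqn:step}). Its mean $\mathbf a$ satisfies $\mathbf a\approx\beta_j\x_*$. Its covariance is $I-\Delta_j\Delta_j^\top/S_j\preceq I$, evaluated at $\x_*$, and has determinant $\sigma_d^2/S_j$. The log density ratio is therefore at most
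\[
\tfrac12\log(S_j/\sigma_d^2)+\tfrac12\|\z_j-\beta_j\x_*\|^2-\tfrac12\|\z_j-\mathbf a\|^2=\log(1/\sigma_d)+o_P(d).
\]
So $d\PP/d\PP^\circ\le\sigma_d^{-t}e^{o_P(d)}$, which suffices when $\sigma>0$. When $\sigma=0$, the last entry of $\et_j$ tends to zero by (\ref{eqn:et}). The last coordinate of (\ref{eqn:step}) then gives $\langle\vv_j,\xi_j\rangle/\|\vv_j\|=o_P(\sqrt d)$. By (\ref{eqn:constraint}), $\Phi_t(\x_*)=\sigma_d^{-t}e^{-o_P(d)}$.

(c) The first claim holds once $4\gamma<\mu(J)$. By (\ref{eqn:se}), the matrix with rows $\cc_1,\ldots,\cc_t$ is within $o_P(\sqrt d)$ of a matrix with i.i.d.\ columns. The $j$th entry of such a column is a fresh standard Gaussian plus a function of the signal entry and the earlier Gaussians. So the column has a density on $\R^t$. Choose $\epsilon_0>0$ so that every slab $\{|\langle\theta,\cdot\rangle|\le\epsilon_0\}$ with $\|\theta\|=1$ has probability at most $\gamma$. By the uniform law of large numbers for slabs, with probability tending to one no such slab contains more than $2k$ columns. Any $4k$ columns then have least singular value at least $\epsilon_0\sqrt{2k}$. After the perturbation this value is still at least $1$.
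\end{proof}

The next theorem says that even a complete batch does not reveal a low-dimensional subspace that contains much of the error.

\begin{thm}\label{thm:tube}
Let $B$ be large, $t\le T$ and $a\ge\gamma^{2/5}$. Let $L\subseteq\R^d$ be a subspace of dimension at most $k$, chosen as a function of $Y_t$, $A_t$ and independent randomness. Then for all large $d$,
\[
\Pr\big(\cG_t\text{ and }\|\Pi_L(\x_*-\x_t)\|^2\ge ad\big)\le e^{-ad/(64K)} .
\]
\end{thm}

\begin{proof}
Fix the independent randomness. By Corollary~\ref{cor:good}(a), the probability is at most $e^{\gamma d}$ times the $\PP^\circ$-average over $Y_t$ of
\begin{equation}\label{eqn:target}
\E_{A\sim\Q_t}\int 1_{\cG_t}\,1\{\|\Pi_L(\x-\x_t)\|^2\ge ad\}\,\Phi_t(\x)\,\ell_{t,\x}(A)\,\pi_t(d\x).
\end{equation}
We may assume that $Y_t$ satisfies the conditions in Corollary~\ref{cor:good}(b,c) that involve only $Y_t$.

All exponential tilts of $\mu_{\lambda,h}$ have variance at most $K$. Hence $\E_{\pi_t}e^{\langle\theta,\x-\bar\x_t\rangle}\le e^{K\|\theta\|^2/2}$ for every $\theta$. Take $\theta=\Pi_L\g/\sqrt{2K}$ and average over $\g\sim\N(0,I_d)$. This gives $\E_{\pi_t}\exp(\|\Pi_L(\x-\bar\x_t)\|^2/(4K))\le2^{k/2}$. So for every $L$,
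\begin{equation}\label{eqn:subg}
\pi_t(F_L)\le2^{k/2}e^{-ad/(16K)},\qquad F_L=\{\x:\|\Pi_L(\x-\bar\x_t)\|^2\ge ad/4\}.
\end{equation}
Since $\|\x_t-\bar\x_t\|\le C\sqrt{\gamma d}$, the integrand of (\ref{eqn:target}) vanishes outside $F_L$ when $B$ is large. If $\sigma>0$, then $\Phi_t\ell_{t,\x}\le(2\tau_1/\sigma^2)^{k/2}\le e^{C\gamma d}$ on $\cG_t$, and the claim follows.

Now let $\sigma=0$. Let $N=N(\x)$ consist of the first $4k$ indices $i$ with $[\x]_i\in J$. Condition on $N$ and on the entries outside $N$. The remaining entries are independent and lie in $J$, and entry $i$ has density at most $\exp(C(1+|[\mathbf H_t]_i|))$. Since $\|\mathbf H_t\|\le C\sqrt d$ and $J$ is bounded, their joint density is at most $e^{C\sqrt\gamma d}$ times the standard Gaussian density on $\R^N$.

Let $M$ be the matrix whose rows are $\cc_1,\ldots,\cc_t$ and the rows of $A$, and let $M_N$ consist of its columns in $N$. On $\cG_t$ we have $\Phi_t(\x)\ell_{t,\x}(A)\le(4\pi\tau_1)^{n/2}\varphi(M\x/\sqrt d-\mathbf b)$, where $\mathbf b$ does not depend on $\x$. Bounding a Gaussian density by its maximum, we see that the conditional mean of the right side is at most
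\[
D_N(A)=e^{C\sqrt\gamma d}\,d^{(t+n)/2}\det(M_NM_N^\top)^{-1/2}.
\]
This bound does not involve $\sigma_d$.

For large $d$, there is a $3k$-dimensional subspace of $\R^N$ orthogonal to $\cV_t$ and to $\cc_1,\ldots,\cc_t$. Let $A'$ be the restriction of $A$ to it. By Corollary~\ref{cor:good}(c), $\det(M_NM_N^\top)\ge\det(A'A'^\top)$. Under $\Q_t$ the latter is a product of $n$ independent $\chi^2$ variables, each with more than $2k$ degrees of freedom. Its reciprocal has mean at most $k^{-n}$. Hence $\E_{\Q_t}D_N^2\le e^{C\sqrt\gamma d}$ for every $N$.

Changing the entries in $N$ within $J$ moves $\x$ by at most $C\sqrt{\gamma d}$. So if the integrand of (\ref{eqn:target}) is non-zero for one value of these entries, then $\x\in F_L$ for all their values. Put $D_{N(\x)}=0$ when $N(\x)$ is undefined. By the Cauchy--Schwarz inequality and (\ref{eqn:subg}), expression (\ref{eqn:target}) is at most
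\[
\E_{\Q_t}\int D_{N(\x)}(A)\,1_{F_L}(\x)\,\pi_t(d\x)\le e^{C\sqrt\gamma d-ad/(32K)} .
\]
Since $a\ge\gamma^{2/5}$, the claim follows for large $B$.
\end{proof}

\subsection{What a short memory can add}

The likelihood of a batch can be very large. We first show that its average over any set of signals is well controlled, once the signals correlated with one subspace are removed.

\begin{thm}\label{thm:moment}
Fix $Y_t$, a number $\alpha\in(0,1/2]$ and a finite measure $\nu$ on $\R^d$. Define
\[
\Psi(A)=\inf_L\int\ell_{t,\x}(A)\,1\{\|\Pi_L\Delta_t(\x)\|^2\le\alpha S_t(\x)\}\,\nu(d\x),
\]
where $L$ ranges over the subspaces of $\cV_t^\perp$ of dimension at most $k$. Then
\[
(\E_{\Q_t}\Psi^k)^{1/k}\le e^{\alpha k}\,\nu(\R^d).
\]
\end{thm}

\begin{proof}
For points $\x^1,\ldots,\x^k$, write $\Delta^i=\Delta_t(\x^i)$ and $S^i=S_t(\x^i)$. Call the tuple separated if $\|\Pi_{L_i}\Delta^i\|^2\le\alpha S^i$ for all $i$, where $L_i$ is the span of $\Delta^1,\ldots,\Delta^{i-1}$. Integrating over $\x^k,\x^{k-1},\ldots,\x^1$ in this order gives
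\[
\Psi(A)^k\le\int_{\rm separated}\ \prod_{i\le k}\ell_{t,\x^i}(A)\;d\nu^{\otimes k}.
\]
Let $\Sigma=\sigma_d^2I_k+(\langle\Delta^i,\Delta^j\rangle)_{i,j}$. For one row $\mathbf a$ of $A$, the mean of $\prod_i\varphi(\langle\mathbf a,\Delta^i\rangle)$ is the density of $\N(0,\Sigma)$ at the origin. Therefore
\[
\E_{\Q_t}\prod_{i\le k}\ell_{t,\x^i}(A)=\Big(\frac{S^1\cdots S^k}{\det\Sigma}\Big)^{n/2}.
\]
The matrix $\Sigma$ is the Gram matrix of the vectors obtained by appending to $\Delta^i$ the $i$th row of $\sigma_dI_k$. For a separated tuple, the squared distance of the $i$th vector from the span of the earlier ones is at least $\sigma_d^2+\|\Pi_{L_i}^\perp\Delta^i\|^2\ge(1-\alpha)S^i$. So the last display is at most $(1-\alpha)^{-kn/2}\le e^{\alpha k^2}$.
\end{proof}

In our application $\ell_{t,\x}$ is bounded on the support of $\nu$. The integral is then upper semicontinuous in $L$. The infimum may thus be taken over a countable dense family, and a near-minimizer can be chosen measurably.

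We now bring in the decoder. Let $W_t$ be the list of its states at the ends of the first $t$ batch readings, where it ignores any rows after step $\lfloor pm\rfloor$. This list takes at most $2^{tb}$ values. For a possible list $w$ and $j\le t$, let $E_j(w)$ be the set of values of the batch $(U_j,\y_j)$ that produce the transitions prescribed by $w$ at readings $j,j-B,\ldots$. Then $W_t=w$ if and only if $(U_j,\y_j)\in E_j(w)$ for all $j\in I_t$. Given $Y_j$, we regard $E_j(w)$ as a set of matrices $A_j$, and put
\[
P_j(\x,w)=\E_{\Q_j}[1_{E_j(w)}\,\ell_{j,\x}],\qquad Q_j(w)=\Q_j(E_j(w)).
\]
These numbers depend only on the first $j$ states in $w$. By Theorem~\ref{thm:se}(a),
\begin{equation}\label{eqn:rect}
\Pr(W_t=w\mid\x_*,Y_t)=\prod_{j\in I_t}P_j(\x_*,w).
\end{equation}
We can also run the decoder with $A_t=A$ fixed and the other batches drawn independently from their laws $\Q_j$. This shows that, for every $A$,
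\begin{equation}\label{eqn:sim}
w\mapsto1\{A\in E_t(w)\}\prod_{j\in I_t\setminus\{t\}}Q_j(w)\quad\text{is a probability distribution.}
\end{equation}

The tolerance in our induction grows geometrically, so that it dominates the losses of all earlier steps. Set
\[
\alpha_t=\gamma^{1/3}e^{C_1\gamma t},\qquad C_1=1024K/\tau_* .
\]
Then $\alpha_{T+1}\le C\gamma^{1/3}$. Since $k/d\to\gamma$, for large $d$ we have
\begin{equation}\label{eqn:slack}
3k\sum_{j<t}\alpha_j\le\frac{3k\alpha_t}{C_1\gamma}\le\frac{\alpha_t\tau_*d}{256K}.
\end{equation}

\begin{thm}\label{thm:induction}
Let $B$ be large and $b\le\gamma^{1/3}k^2/(2T)$. Then for every $t\le T$, with probability tending to one,
\[
P_t(\x_*,W_t)\le e^{3\alpha_tk}\,Q_t(W_t).
\]
\end{thm}

\begin{proof}
We use induction on $t$. Fix $Y_t$. Let $X_w$ be the set of $\x$ such that $(\x,Y_t)\in\cG_t$, the inequality $P_j(\x,w)\le e^{3\alpha_jk}Q_j(w)$ holds for all $j<t$, and it fails for $j=t$. It suffices to show that $\Pr(\x_*\in X_{W_t})\to0$. Define
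\[
\nu_w(d\x)=1_{X_w}(\x)\prod_{j\in I_t\setminus\{t\}}P_j(\x,w)\;\PP(d\x\mid Y_t),
\]
and let $|\nu_w|\le1$ be its mass. By (\ref{eqn:rect}),
\begin{equation}\label{eqn:fail}
\Pr(\x_*\in X_{W_t}\mid Y_t)=\sum_w\int P_t(\x,w)\,d\nu_w=\sum_w\E_{\Q_t}\Big[1_{E_t(w)}\int\ell_{t,\x}\,d\nu_w\Big].
\end{equation}
The left side is at most one, so the definition of $X_w$ gives $\sum_wQ_t(w)|\nu_w|\le e^{-3\alpha_tk}$.

Apply Theorem~\ref{thm:moment} to $\nu_w$ with $\alpha=\alpha_t$. Let $L(w,A)$ attain the infimum $\Psi_w(A)$ to within $2^{-tb}/d$. We split the inner integral in (\ref{eqn:fail}) into two parts.

The first part is over the $\x$ with $\|\Pi_{L(w,A)}\Delta_t(\x)\|^2\le\alpha_tS_t(\x)$. We use H\"older's inequality, first over $A$ and then over $w$. Up to an additive $1/d$, this part contributes at most
\begin{align*}
\sum_w\E_{\Q_t}[1_{E_t(w)}\Psi_w]&\le e^{\alpha_tk}\sum_w\big(Q_t(w)|\nu_w|\big)^{1-1/k}\\
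&\le e^{\alpha_tk}\,2^{tb/k}\,e^{-3\alpha_t(k-1)}\le e^{3\alpha_t-3\alpha_tk/2}.
\end{align*}
The last step uses the bound on $b$. The right side tends to zero.

On the second part, $(\x,Y_t)\in\cG_t$ and $L(w,A)\subseteq\cV_t^\perp$ imply
\[
\|\Pi_{L(w,A)}(\x-\x_t)\|^2\ge ad,\qquad a=\alpha_t\tau_*/2 .
\]
Here $a\ge\gamma^{2/5}$ for large $B$. In $\nu_w$, replace each $P_j(\x,w)$ by its upper bound $e^{3\alpha_jk}Q_j(w)$. Let $w'$ be drawn from the distribution (\ref{eqn:sim}) with $A=A_t$. After averaging over $Y_t$, the second part contributes at most
\[
\exp\Big(3k\sum_{j<t}\alpha_j\Big)\,\Pr\big(\cG_t\text{ and }\|\Pi_{L(w',A_t)}(\x_*-\x_t)\|^2\ge ad\big).
\]
The list $w'$ is generated from $Y_t$, $A_t$ and independent randomness, so Theorem~\ref{thm:tube} applies. It bounds the probability by $\exp(-\alpha_t\tau_*d/(128K))$. By (\ref{eqn:slack}), the product tends to zero.
\end{proof}

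\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Take $B$ large and $c=\gamma^{7/3}/(4T)$, so that Theorem~\ref{thm:induction} applies for large $d$. The output is a function $\xh(W_T)$. Let $L(w)$ be the span of $\xh(w)-\x_T$. Then
\[
\|\xh-\x_*\|^2\ge\|\x_*-\x_T\|^2-\|\Pi_{L(W_T)}(\x_*-\x_T)\|^2 .
\]
Put $a=\alpha_{T+1}\tau_*/2$. Let $w'$ be drawn from the distribution $\prod_{j\in I_T}Q_j(w)$, which depends only on $Y_T$. By (\ref{eqn:rect}) and Theorem~\ref{thm:induction},
\begin{align*}
&\Pr\big(\|\Pi_{L(W_T)}(\x_*-\x_T)\|^2\ge ad\big)\\
&\qquad\le o(1)+\exp\Big(3k\sum_{j\le T}\alpha_j\Big)\Pr\big(\cG_T\text{ and }\|\Pi_{L(w')}(\x_*-\x_T)\|^2\ge ad\big).
\end{align*}
This tends to zero by Theorem~\ref{thm:tube} and (\ref{eqn:slack}). Theorem~\ref{thm:se} now gives
\[
\|\xh-\x_*\|^2/d\ge\mmse(\lambda_{T-1})-C\gamma^{1/3}-o_P(1).
\]
By (\ref{eqn:conv}), the deterministic part exceeds $\mmse(\Lambda(p))-\epsilon/2$ for large $B$. The argument applies to every sequence of decoders, which gives the uniformity.
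\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(i) For $p\le1$, equation (\ref{eqn:delay}) reads $\psi(\Lambda)\Lambda'=\delta$.

(ii) The function $\Lambda$ is non-decreasing by (\ref{eqn:conv}), because $\lambda_t$ increases. If $\lambda\psi(\lambda)=\delta$, then (\ref{eqn:euler}) gives $\lambda_t\le\lambda$ by induction, and hence $\Lambda\le\lambda$. If $\Lambda$ is bounded, (\ref{eqn:delay}) shows that its limit solves $\lambda\psi(\lambda)=\delta$.

(iii) For the Bernoulli--Gaussian law, $\mu_{\lambda,h}$ gives weight $1-\omega$ to $\delta_0$ and weight $\omega$ to $\N(\frac h{1+\lambda},\frac1{1+\lambda})$, where $\omega=\omega(h)$ satisfies
\[
\frac{\omega}{1-\omega}=\frac{\rho}{1-\rho}\,\frac{e^{h^2/(2(1+\lambda))}}{\sqrt{1+\lambda}} .
\]
Its variance is $\omega/(1+\lambda)+\omega(1-\omega)h^2/(1+\lambda)^2\le1+1/\rho$, so the model is admissible. Averaging the variance gives
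\[
\mmse(\lambda)=\frac{\rho}{1+\lambda}+\frac{(1-\rho)\lambda}{(1+\lambda)^2}\,\E\big[g^2\,\omega(\sqrt\lambda\,g)\big].
\]
As $\lambda\to\infty$, the expectation tends to zero and is at least of order $\lambda^{-1/2}$. So $\lambda\,\mmse(\lambda)$ tends to $\rho$ and exceeds $\rho$ for large $\lambda$. Hence $\delta_{\rm AMP}>\rho$, and the supremum is attained. By (ii), $\Lambda$ is bounded if and only if $\delta\le\delta_{\rm AMP}$.

Let $\delta>\delta_{\rm AMP}$, and take $1<a_-<\delta/\rho<a_+$. Since $\Lambda\to\infty$, there is $p_0>1$ such that
\[
a_-\int_{p-1}^p\Lambda(u)\,du\le\Lambda(p)\le a_+\int_{p-1}^p\Lambda(u)\,du\qquad\text{for }p\ge p_0 .
\]
For $a>1$, let $\theta(a)$ be the positive root of $\theta=a(1-e^{-\theta})$. The function $f(p)=e^{\theta(a)p}$ satisfies $f(p)=a\int_{p-1}^pf$. Choose $c_\pm>0$ so that
\[
c_-e^{\theta(a_-)p}<\Lambda(p)<c_+e^{\theta(a_+)p}\qquad\text{on }[p_0-1,p_0].
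\]
These inequalities persist for all larger $p$, since a first point of equality would contradict the integral bounds. Letting $a_\pm\to\delta/\rho$ gives $p^{-1}\log\Lambda(p)\to\theta(\delta/\rho)$. As $\mathrm{err}(p)\sim\rho/\Lambda(p)$, the claim holds with $\kappa=e^{-\theta(\delta/\rho)}$.
\end{proof}

\end{document}
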